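# A SHORT PROOF OF THE HAMILTON–JACOBI CHARACTERIZATION OF THE IMPULSIVE MINIMUM TIME FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the minimum time problem for a system that is affine in the derivative of a control $u$, with locally Lipschitz vector fields of linear growth. The total variation of $u$ has a prescribed bound, and its values lie in a closed, convex set with more than one point. Assuming convexity of the dynamics and transversality of the target, Motta proved that the Kruzhkov transform of the minimum time function is the unique bounded, lower semicontinuous solution of a state-constrained Hamilton–Jacobi boundary value problem. We give a short, direct proof, based on one quadratic penalization and one homothety. It uses no viability or invariance theorem and no known optimality principle for viscosity solutions. It also shows that transversality is superfluous: the target may be any closed set. Without convexity of the dynamics, the same proof characterizes the relaxed minimum time function.

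*Mathematics Subject Classification.* Primary: 49N25, 49L25.

*Key words and phrases.* Impulsive control, minimum time, state constraints, lower semicontinuous viscosity solutions.

## 1. Introduction

We are concerned with steering the pair $(x,u)$ in least time to a closed target $\mathcal S\subset\mathbb R^n\times U$, along the system

$$\dot x=f(x,u,v)+\sum_{i=1}^m g_i(x,u,v)\,\dot u_i,\qquad (x,u)(0)=(\bar x_0,\bar u_0),\tag{1}$$

subject to

$$u(t)\in U,\qquad v(t)\in V,\qquad \operatorname{Var}(u)\le K.\tag{2}$$

The set $V$ is compact, while $U\subset\mathbb R^m$ is closed and convex and may have empty interior. Since $u$ can jump, (1) is understood through its space-time extension [3], [11]. We write $T(\bar x_0,\bar u_0,K)$ for the minimum time. This function is in general discontinuous.

Under a convexity assumption on the dynamics, Motta [10, Thms. 5.1, 5.2] characterized $1-e^{-T}$ as the unique bounded, lower semicontinuous (l.s.c.) solution of a Hamilton–Jacobi problem with degenerate state constraints. That proof relies on three outside results: an optimality principle of Soravia [15], an invariance theorem of Frankowska and Plaskacz [8], and a continuity theorem for the input-output map [11]. Its longest part approximates constrained trajectories by interior ones, through a lemma on paratingent cones and a recursive construction adapted from [8].

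In this paper we prove the same theorem without any of these tools. Three observations suffice.

- Elapsed time plus spent variation equals the space-time parameter. A change of unknown therefore turns the degenerate discount rate in the equation into the constant $1$.
- One differentiation of a quadratic penalty (Lemma 4.3) yields both inequalities between a solution and the value function. Only the exponential weight of the penalty changes from one to the other.
- If a path in $U$ ends in the relative interior of $U$, contracting it toward its endpoint moves the whole path into the relative interior and keeps the endpoint fixed.

We do not need the transversality hypothesis (H2) of [10], nor the compactness of $\partial\mathcal S$ assumed there.

In Section 2 we define $T$ and its relaxed version $T^r$. In Section 3 we show that $T^r$ is l.s.c. and attained, and that $T=T^r$ for convex dynamics. Section 4 contains the characterization. The results of [10] on other concepts of solution and on Lavrentiev-type gaps are neither used nor reproved.

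We close with the origin of the ideas involved. Earlier characterizations of the impulsive minimum time, for $U=\mathbb R^m$, are in [13], [12]. L.s.c. solutions go back to Barron and Jensen [2] and Frankowska [7]. Step 2 of our uniqueness proof is the exponentially weighted inf-convolution of that theory (see Barles [1]), evaluated along a single trajectory. Step 1 chooses a control as in proximal aiming [5], but replaces the construction of polygonal arcs by one minimization, in the spirit of Clarke and Ledyaev [4] and Subbotin [16]. Convexity of a state constraint was used as a substitute for pointing conditions by Hermosilla, Vinter and Zidani [9]. Step 3 applies this idea to the component $u$ alone. The arguments of Section 3 are classical, and the reparametrization used there also appears in [10, Thm. 3.1].

### 1.1. Notation and preliminaries

We set $\mathbb R_+:=[0,+\infty[$ and write $d(z,E)$ for the distance from $z$ to $E$. If $E\subset\mathbb R^N$ is closed and $W:E\to\mathbb R$, the *subdifferential* $D^-W(z)$ at $z\in E$ consists of the $p\in\mathbb R^N$ such that

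$$W(y)\ge W(z)+p\cdot(y-z)-o(|y-z|)\qquad\text{as } y\to z,\ y\in E.$$

For bounded $W$ this agrees with the definition in [10], where $W$ is extended by $\|W\|_\infty+1$ outside $E$. A differential inequality holds *in the viscosity sense* at $z$ if it holds for every $p\in D^-W(z)$.

Besides elementary facts on differential equations, we use three classical results.

**(P1)** [14, Thms. 6.1, 6.2]. A nonempty convex set $U\subset\mathbb R^m$ has nonempty relative interior $D$. If $u\in U$, $\hat u\in D$ and $0<\theta\le1$, then $(1-\theta)u+\theta\hat u\in D$.

Let $A$ be a compact metric space, and let $b:\mathbb R^N\times A\to\mathbb R^N$ be continuous. Suppose that $b(\cdot,a)$ is locally Lipschitz and of linear growth, uniformly in $a$. For a probability measure $\mu$ on $A$, set $b(z,\mu):=\int_A b(z,a)\,d\mu(a)$. A *relaxed control* is a measurable family $\mu(s)$ of such measures, and an $A$-valued control is identified with a family of Dirac masses. A *trajectory* is an absolutely continuous solution of $\zeta'=b(\zeta,\mu(s))$ for some relaxed control. Given the control and the value at one instant, the trajectory exists and is unique, both forward and backward.

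**(P2)** [17, Chs. IV, VI]. Every sequence of trajectories on $[0,R]$ with bounded initial points has a subsequence converging uniformly to a trajectory.

**(P3)** Filippov's lemma [6]. Let $B$ be a compact subset of a Euclidean space and let $G:[0,S]\times B\to\mathbb R^N$ be continuous. If $y$ is measurable and $y(s)\in G(s,B)$ a.e., then $y(s)=G(s,\beta(s))$ a.e. for some Borel map $\beta:[0,S]\to B$.

## 2. The impulsive minimum time problem

Our standing hypothesis is the following.

**(H0)** The set $U\subset\mathbb R^m$ is closed and convex and has more than one point. The set $V\subset\mathbb R^l$ is nonempty and compact, and $\mathcal S\subset\mathbb R^n\times U$ is closed. The maps $f,g_1,\dots,g_m:\mathbb R^n\times U\times V\to\mathbb R^n$ are continuous, locally Lipschitz in $(x,u)$ uniformly in $v$, and bounded in norm by $M(1+|(x,u)|)$ for some $M>0$.

We extend $f$ and the $g_i$ to all $u\in\mathbb R^m$ by composing with the nearest point projection onto $U$. This preserves their regularity and linear growth. Let $D$ be the relative interior of $U$, and let $\operatorname{vec}(U)$ be the linear span of $U-U$. In $\mathbb R^N$, $N:=n+m+1$, we consider the sets

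$$Z:=\mathbb R^n\times U\times\mathbb R_+,\qquad Z^0:=\mathbb R^n\times D\times\,]0,+\infty[,\qquad \mathcal C:=\mathcal S\times\mathbb R_+.$$

Points are written $z=(x,u,k)$, where $k$ is the available variation. The sets $Z$, $\mathcal C$ and $Z\setminus Z^0$ are closed, and $Z^0$ is dense in $Z$ by (P1).

### 2.1. Space-time controls and solutions

Fix $z=(x,u,k)\in Z$. A *feasible space-time control* consists of a measurable map $\psi:\mathbb R_+\to V$ and a Lipschitz map $(\varphi_0,\varphi):\mathbb R_+\to\mathbb R_+\times U$ with

$$(\varphi_0,\varphi)(0)=(0,u),\qquad \varphi_0'\ge0,\quad \varphi_0'+|\varphi'|=1\ \text{ a.e.},\qquad \operatorname{Var}(\varphi)\le k.$$

The corresponding solution $\xi$ satisfies

$$\xi'=f(\xi,\varphi,\psi)\varphi_0'+\sum_{i=1}^m g_i(\xi,\varphi,\psi)\varphi_i',\qquad \xi(0)=x.$$

The *minimum time* $T(z)\in[0,+\infty]$ is the infimum of $\varphi_0(S)$ over all feasible controls and all $S\ge0$ with $(\xi,\varphi)(S)\in\mathcal S$. Since $\varphi_0$ is nondecreasing, one may equally take the first such $S$. Thus $T$ is the function defined in [10, (13)].

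### 2.2. Relaxed controls and solutions

Set

$$A:=\{(w_0,w,v)\in\mathbb R_+\times\operatorname{vec}(U)\times V:\ w_0+|w|=1\}$$

and, for $a=(w_0,w,v)\in A$,

$$b(z,a):=\Big(f(x,u,v)w_0+\sum_{i=1}^m g_i(x,u,v)w_i,\ \ w,\ \ -|w|\Big).$$

From now on, trajectories are those of this $b$, in the sense of Subsection 1.1. We write them as $\zeta=(\xi,\varphi,\kappa)$. They are allowed to leave $Z$ unless stated otherwise. Since $-1\le\kappa'\le0$,

$$\kappa(s)\ \text{is nonincreasing and}\ s+\kappa(s)\ \text{is nondecreasing.}\tag{3}$$

We fix $v^0\in V$ and put $a^0:=(1,0,v^0)$. Under the control $a^0$, both $\varphi$ and $\kappa$ are constant.

A pair $(S,\zeta)$ is *admissible from $z$* if $S\ge0$ and $\zeta:[0,S]\to Z$ is a trajectory with $\zeta(0)=z$ and $\zeta(S)\in\mathcal C$. The *relaxed minimum time* is

$$T^r(z):=\inf\{S+\kappa(S)-k:\ (S,\zeta)\text{ admissible from }z\}.\tag{4}$$

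If only $A$-valued controls are allowed in (4), the infimum is $T(z)$. Indeed, a feasible space-time control gives the $A$-valued control $(\varphi_0',\varphi',\psi)$, for which

$$\kappa(s)=k-\operatorname{Var}_{[0,s]}(\varphi)\ge0,\qquad \varphi_0(s)=s+\kappa(s)-k.$$

Conversely, an $A$-valued control generating an admissible pair gives a feasible space-time control once it is prolonged by $a^0$. In particular, $T^r\le T$.

## 3. Existence of time-optimal controls

**Proposition 1.** *Assume (H0). Then $T^r$ is l.s.c. on $Z$, and the infimum in (4) is attained whenever it is finite.*

*Proof.* Let $z_j\to z$ in $Z$ and $T^r(z_j)\to t<+\infty$. Choose $(S_j,\zeta_j)$ admissible from $z_j$ with $S_j+\kappa_j(S_j)-k_j\to t$. Since $\kappa_j\ge0$, the $S_j$ are bounded by some $R$. Prolong each $\zeta_j$ to $[0,R]$ using $a^0$. By (P2), along a subsequence $S_j\to S$ and $\zeta_j$ converges uniformly to a trajectory $\zeta$. As $Z$ and $\mathcal C$ are closed, $(S,\zeta)$ is admissible from $z$, with cost $t$. Hence $T^r(z)\le t$. Taking $z_j\equiv z$ gives a minimizer. $\square$

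The convexity hypothesis of [10] enters only in the next proposition.

**(H1)** For each $(x,u)\in(\mathbb R^n\times U)\setminus\mathcal S$, the following set is convex:

$$F(x,u):=\Big\{\Big(f(x,u,v)w_0+\sum_{i=1}^m g_i(x,u,v)w_i,\,w_0,\,w\Big):\ v\in V,\ (w_0,w)\in\mathbb R_+\times\mathbb R^m,\ w_0+|w|\le1\Big\}.$$

**Proposition 2.** *Assume (H0), (H1). Then $T=T^r$, and an optimal space-time control exists wherever $T$ is finite.*

*Proof.* Let $T^r(z)<+\infty$ and let $(S,\zeta)$ be optimal in (4). We must find an $A$-valued control with the same cost. By (3), we may suppose that $\zeta(s)\notin\mathcal C$ for $s<S$.

For a.e. $s$, the vector $(\xi',1+\kappa',\varphi')$ is an average of elements of the compact, convex set $F(\xi,\varphi)$, so it belongs to that set. By (P3) there are Borel maps $w_0\ge0$, $w$, $v$ such that $v$ is $V$-valued and, a.e.,

$$\xi'=f(\xi,\varphi,v)w_0+\sum_{i=1}^m g_i(\xi,\varphi,v)w_i,\qquad \varphi'=w,\qquad |w|\le 1-w_0=-\kappa'.\tag{5}$$

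Moreover $w\in\operatorname{vec}(U)$ a.e., because $\varphi$ stays in $U$.

It remains to normalize the speed $\gamma:=w_0+|w|$. Set $\eta(s):=\int_0^s\gamma$ and $\sigma(r):=\min\eta^{-1}(r)$ for $0\le r\le\eta(S)$. Since $\sigma(r)\le s$ if and only if $r\le\eta(s)$, the strictly increasing map $\sigma$ carries Lebesgue measure to $\gamma\,ds$. By (5), $(\xi',\varphi')=0$ a.e. on $\{\gamma=0\}$. Changing variables, we find that the control $(w_0/\gamma,w/\gamma,v)\circ\sigma$, which is a.e. defined and $A$-valued, generates from $z$ the trajectory

$$r\mapsto\Big(\xi(\sigma(r)),\ \varphi(\sigma(r)),\ k-\int_0^{\sigma(r)}|w|\,ds\Big).$$

Its first two components end at $(\xi,\varphi)(S)\in\mathcal S$. Its last component is at least $\kappa(\sigma(r))\ge0$, by (5). It is therefore admissible, and its cost is $\int_0^S w_0\,ds=S+\kappa(S)-k$. $\square$

## 4. Boundary value problem

### 4.1. Boundary value problem and uniqueness

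Consider the Kruzhkov transforms $\mathcal V:=1-e^{-T}$ and $\mathcal V^r:=1-e^{-T^r}$, with $e^{-\infty}:=0$, and the Hamiltonian

$$H(z,r,p):=\max_{a=(w_0,w,v)\in A}\{w_0(r-1)-p\cdot b(z,a)\}.$$

This is the Hamiltonian [10, (52)]. In our notation, the boundary value problem [10, (53)] reads

$$\begin{cases}
H(z,W,DW)\ge0&\text{in } Z\setminus\mathcal C,\\
-H(z,W,DW)\ge0&\text{in } Z^0,\\
W=0&\text{in }\mathcal C,\\
W(z)=\liminf\limits_{y\to z,\ y\in Z^0}W(y)&\text{for all } z\in Z,
\end{cases}\tag{6}$$

with both inequalities in the viscosity sense.

**Theorem 4.1** (Boundary value problem). *Assume (H0). Then $\mathcal V^r$ is a bounded, l.s.c. solution of (6).*

**Theorem 4.2** (Uniqueness). *Assume (H0). Then every bounded, l.s.c. solution of (6) equals $\mathcal V^r$.*

Together with Proposition 2, these theorems give the following result, which contains [10, Thms. 5.1, 5.2].

**Corollary 1.** *Assume (H0), (H1). Then $\mathcal V$ is the unique bounded, l.s.c. solution of (6).*

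**Remark 1.** Hypothesis (H2) of [10] requires $\mathcal S\cap(\mathbb R^n\times D)$ to be dense in $\mathcal S$. It fails in Examples 2.1, 4.1 and 4.2 of that paper, where $U$ is a square and $u$ must end at a vertex. Corollary 1 applies to all three.

### 4.2. Proofs of Theorems 4.1 and 4.2

We first change the unknown. Given a bounded, l.s.c. function $W$ on $Z$, set

$$\Psi(z):=e^{-k}(W(z)-1),\qquad h(z,q):=\max_{a\in A}\{-q\cdot b(z,a)\}.$$

Then $\Psi$ is bounded and l.s.c. By the product rule, $q\in D^-\Psi(z)$ if and only if $p:=e^k\big(q+(0,0,\Psi(z))\big)\in D^-W(z)$. Since $w_0+|w|=1$,

$$w_0(W(z)-1)-p\cdot b(z,a)=e^k\big(\Psi(z)-q\cdot b(z,a)\big)\qquad\forall a\in A.$$

Hence (6) is equivalent to the four conditions

$$\Psi(z)+h(z,q)\ge0\qquad\forall z\in Z\setminus\mathcal C,\ q\in D^-\Psi(z),\tag{7}$$

$$\Psi(z)+h(z,q)\le0\qquad\forall z\in Z^0,\ q\in D^-\Psi(z),\tag{8}$$

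$$\Psi(z)=-e^{-k}\qquad\forall z\in\mathcal C,\tag{9}$$

$$\Psi(z)=\liminf_{y\to z,\ y\in Z^0}\Psi(y)\qquad\forall z\in Z.\tag{10}$$

The function corresponding to $\mathcal V^r$ is

$$\Theta(z):=-e^{-k-T^r(z)}=\inf\{-e^{-S-\kappa(S)}:\ (S,\zeta)\text{ admissible from }z\},\tag{11}$$

where the infimum is read as $0$ if there is no admissible pair. We must show that $\Theta$ is the only bounded, l.s.c. solution of (7)–(10).

*Proof of Theorem 4.1.* We have $-1\le\Theta\le0$, and $\Theta$ is l.s.c. by Proposition 1. Condition (9) follows from (3) and the choice $S=0$. Concatenating trajectories in (11) gives

$$\Theta(\zeta(-s))\le e^{-s}\Theta(\zeta(0))\qquad\text{for every trajectory }\zeta:[-s,0]\to Z.\tag{12}$$

To prove (8), let $z\in Z^0$, $q\in D^-\Theta(z)$ and $a\in A$. The trajectory with constant control $a$ and $\zeta(0)=z$ stays in $Z$ for small negative times, because $w\in\operatorname{vec}(U)$. By (12),

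$$-s\,q\cdot b(z,a)-o(s)\le\Theta(\zeta(-s))-\Theta(z)\le(e^{-s}-1)\Theta(z).$$

Dividing by $s$ and letting $s\to0^+$ gives $\Theta(z)-q\cdot b(z,a)\le0$, as required.

To prove (10), let $z=(x,u,k)\in Z$. Since $U$ has more than one point, (P1) provides $\hat u\in D\setminus\{u\}$. Let $\zeta$ be the trajectory with $\zeta(0)=z$ and constant control $\big(0,\frac{u-\hat u}{|u-\hat u|},v^0\big)$. For $0<s\le|u-\hat u|$ we have $\varphi(-s)\in D$, by (P1), and $\kappa(-s)=k+s>0$. So $\zeta(-s)\in Z^0$, and (12) shows that the lower limit in (10) is at most $\Theta(z)$. The opposite inequality is lower semicontinuity.

To prove (7), let $z\in Z\setminus\mathcal C$ and $q\in D^-\Theta(z)$. There is a trajectory in $Z$, starting at $z$, such that $\Theta(\zeta(s))\le e^s\Theta(z)$ for small $s>0$. If $\Theta(z)=0$, use the control $a^0$. If $\Theta(z)<0$, take an optimal pair $(S,\zeta)$, for which $S>0$, and use its part after time $s$ in (11). Since $h$ is continuous,

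$$(e^s-1)\Theta(z)\ge q\cdot(\zeta(s)-z)-o(s)\ge-\int_0^s h(\zeta(r),q)\,dr-o(s)=-s\,h(z,q)-o(s).$$

Dividing by $s$ and letting $s\to0^+$ gives (7). $\square$

Both halves of the uniqueness proof use the following computation.

**Lemma 4.3.** *Assume (H0). Given $\Psi:Z\to\mathbb R$, $\lambda>0$ and $c\in\mathbb R$, set*

$$\Phi(s,z,y):=e^{-s}\Psi(y)+\lambda e^{cs}|z-y|^2,\qquad (s,z,y)\in\mathbb R\times\mathbb R^N\times Z.$$

*Suppose that $y$ minimizes $\Phi(s,z,\cdot)$ over $Z$, and that $|b(z,a)-b(y,a)|\le L|z-y|$ for all $a\in A$. Then there is $q\in D^-\Psi(y)$ such that, for every probability measure $\mu$ on $A$, at the point $(s,z,y)$ one has*

$$\partial_s\Phi+\nabla_z\Phi\cdot b(z,\mu)=e^{-s}\big(q\cdot b(y,\mu)-\Psi(y)\big)+(c+\vartheta)\lambda e^{cs}|z-y|^2\tag{13}$$

*for some $\vartheta\in[-2L,2L]$.*

*Proof.* Minimality gives $q:=2\lambda e^{(c+1)s}(z-y)\in D^-\Psi(y)$. Moreover,

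$$\partial_s\Phi=-e^{-s}\Psi(y)+c\lambda e^{cs}|z-y|^2,\qquad \nabla_z\Phi=e^{-s}q,$$

and $\big|e^{-s}q\cdot(b(z,\mu)-b(y,\mu))\big|\le2L\lambda e^{cs}|z-y|^2$. $\square$

*Proof of Theorem 4.2.* Let $\Psi$ be a bounded, l.s.c. solution of (7)–(10).

**Step 1.** We show that $\Psi\ge\Theta$.

Fix $z\in Z$ and $R>0$. By (P2), the set $X$ of all trajectories $\zeta:[0,R]\to\mathbb R^N$ with $\zeta(0)=z$ is compact in the uniform norm. Let $L$ be a common Lipschitz constant of the maps $b(\cdot,a)$ on the set of points within distance $1$ of these trajectories. Take $c:=-2L-1$ in the definition of $\Phi$, and consider

$$J(\tau,\zeta,y):=\Phi(\tau,\zeta(\tau),y)+\lambda\int_0^\tau e^{cs}d(\zeta(s),Z)^2\,ds-\frac{\tau}{\lambda}$$

on $[0,R]\times X\times Z$. This functional is l.s.c., and coercive in $y$, so it has a minimizer $(\tau_\lambda,\zeta_\lambda,y_\lambda)$. Comparison with $\tau=0$, $y=z$ gives

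$$e^{-\tau_\lambda}\Psi(y_\lambda)+\lambda e^{cR}\Big(|\zeta_\lambda(\tau_\lambda)-y_\lambda|^2+\int_0^{\tau_\lambda}d(\zeta_\lambda(s),Z)^2\,ds\Big)\le\Psi(z)+\frac R\lambda.\tag{14}$$

As $\Psi$ is bounded, the expression in large parentheses tends to $0$ when $\lambda\to+\infty$. We take $\lambda$ so large that $|\zeta_\lambda(\tau_\lambda)-y_\lambda|\le1$, and claim that

$$\tau_\lambda=R\qquad\text{or}\qquad y_\lambda\in\mathcal C.\tag{15}$$

Suppose that both fail, and let $q$ be given by Lemma 4.3 at $(\tau_\lambda,\zeta_\lambda(\tau_\lambda),y_\lambda)$. By (7), there is $a\in A$ with $q\cdot b(y_\lambda,a)\le\Psi(y_\lambda)$. Let $\tilde\zeta\in X$ follow $\zeta_\lambda$ up to time $\tau_\lambda$ and use the constant control $a$ afterwards. In (13) we have $c+\vartheta\le-1$. Hence the right derivative of $J(\cdot,\tilde\zeta,y_\lambda)$ at $\tau_\lambda$ is at most

$$\lambda e^{c\tau_\lambda}\Big(d(\zeta_\lambda(\tau_\lambda),Z)^2-|\zeta_\lambda(\tau_\lambda)-y_\lambda|^2\Big)-\frac1\lambda.$$

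This is negative, because $y_\lambda\in Z$. Minimality is contradicted, so (15) holds.

Along a sequence $\lambda\to+\infty$ we have $\tau_\lambda\to S$ and $\zeta_\lambda\to\zeta$ in $X$. By (14), $y_\lambda\to\zeta(S)$ and $\int_0^S d(\zeta(s),Z)^2ds=0$. Thus $\zeta([0,S])\subset Z$. Again by (14) and lower semicontinuity,

$$e^{-S}\Psi(\zeta(S))\le\Psi(z).$$

By (15), either $S=R$ or $\zeta(S)\in\mathcal C$. In the second case $(S,\zeta)$ is admissible from $z$, and (9) gives $\Psi(z)\ge-e^{-S-\kappa(S)}\ge\Theta(z)$. So in both cases

$$\Psi(z)\ge\min\{\Theta(z),\,-e^{-R}\|\Psi\|_\infty\}.$$

Letting $R\to+\infty$ and recalling that $\Theta\le0$, we obtain $\Psi(z)\ge\Theta(z)$.

**Step 2.** We show that

$$\Psi(\zeta(0))\le e^{-S}\Psi(\zeta(S))\qquad\text{for every trajectory }\zeta:[0,S]\to Z^0.\tag{16}$$

Since $Z\setminus Z^0$ is closed, for some $\rho>0$ the compact set $Q:=\{y\in Z:\ d(y,\zeta([0,S]))\le\rho\}$ lies in $Z^0$. Let $L$ be a common Lipschitz constant of the maps $b(\cdot,a)$ on $Q$. This time take $c:=2L$, and set

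$$I(s):=\min_{y\in Z}\Phi(s,\zeta(s),y),\qquad s\in[0,S].$$

Comparison with $y=\zeta(s)$ shows that every minimizer satisfies

$$\lambda|\zeta(s)-y|^2\le2\|\Psi\|_\infty.\tag{17}$$

For large $\lambda$, all minimizers therefore lie in $Q$. Then $I$ is Lipschitz, being the minimum of a family of equi-Lipschitz functions indexed by $Q$.

Let $\mu$ be the control of $\zeta$. For a.e. $s\in\,]0,S[$, the derivative $I'(s)$ exists and $\zeta'(s)=b(\zeta(s),\mu(s))$. Fix such an $s$ and a corresponding minimizer $y$. The function $r\mapsto\Phi(r,\zeta(r),y)-I(r)$ is nonnegative and vanishes at $s$, so

$$I'(s)=\partial_s\Phi+\nabla_z\Phi\cdot b(\zeta(s),\mu(s)).$$

Both terms on the right of (13) are nonnegative, the first by (8) and the second because $c+\vartheta\ge0$. Hence $I$ is nondecreasing. If $y_\lambda$ is a minimizer at $s=0$, then

$$\Psi(y_\lambda)\le I(0)\le I(S)\le e^{-S}\Psi(\zeta(S)).$$

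By (17), $y_\lambda\to\zeta(0)$ as $\lambda\to+\infty$, and lower semicontinuity yields (16).

**Step 3.** We show that $\Psi\le\Theta$.

Applying (16) with the control $a^0$ and letting $S\to+\infty$ gives $\Psi\le0$ on $Z^0$. By density and lower semicontinuity, $\Psi\le0$ on $Z$. In view of (11), it remains to prove that

$$\Psi(\zeta(0))\le-e^{-S-\kappa(S)}\tag{18}$$

for every admissible pair $(S,\zeta)$.

Let $\mu$ be the control of $\zeta$. By (9) and (10), there are points $z_j=(x_j,u_j,k_j)\in Z^0$ with

$$z_j\to\zeta(S),\qquad \Psi(z_j)\to-e^{-\kappa(S)}.$$

Set $S_j:=S+|u_j-\varphi(S)|$. Let $\mu_j$ equal $\mu$ on $[0,S]$ and, if $S_j>S$, the constant control $\big(0,\frac{u_j-\varphi(S)}{|u_j-\varphi(S)|},v^0\big)$ on $]S,S_j]$. This control prolongs $\varphi$ along the segment from $\varphi(S)$ to $u_j$, giving a path $\tilde\varphi_j:[0,S_j]\to U$ that ends at $u_j$.

Now let $\zeta_j=(\xi_j,\varphi_j,\kappa_j)$ be the trajectory on $[0,S_j]$ with relaxed control $(1-\frac1j)\mu_j+\frac1j\delta_{a^0}$ and *final* value $\zeta_j(S_j)=z_j$. Since $\varphi_j'=(1-\frac1j)\tilde\varphi_j'$, it follows from (P1) and (3) that

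$$\varphi_j(s)=\Big(1-\frac1j\Big)\tilde\varphi_j(s)+\frac1j\,u_j\in D,\qquad \kappa_j(s)\ge k_j>0\qquad\forall s\in[0,S_j].$$

So $\zeta_j$ lies in $Z^0$, and (16) applies to it.

By linear growth, $\zeta$ and all the $\zeta_j$ stay in a fixed ball and have uniformly bounded speed. Hence $\zeta_j(S)\to\zeta(S)$. Moreover, for a constant $C$ independent of $j$,

$$|\zeta_j'-\zeta'|\le C\,|\zeta_j-\zeta|+C/j\qquad\text{a.e. on }[0,S].$$

Gronwall's lemma gives $\zeta_j(0)\to\zeta(0)$. Therefore

$$\Psi(\zeta(0))\le\liminf_{j\to+\infty}\Psi(\zeta_j(0))\le\lim_{j\to+\infty}e^{-S_j}\Psi(z_j)=-e^{-S-\kappa(S)}.$$

This is (18). Together with Step 1, it gives $\Psi=\Theta$. $\square$

**Remark 2.** The uniqueness proof uses the last condition in (6) only at points of $\mathcal C$. There it cannot be omitted in general. Take $n=m=1$, $f=g_1=0$, $U=[0,1]$ and $\mathcal S=\{(0,0)\}$. The function equal to $0$ on $\mathcal C$ and to $1$ elsewhere is l.s.c. and satisfies the first three conditions in (6). It differs from $\mathcal V$, since $\mathcal V(0,u,k)=0$ whenever $u\le k$.

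## REFERENCES

[1] G. Barles, Discontinuous viscosity solutions of first-order Hamilton–Jacobi equations: a guided visit. *Nonlinear Anal.* **20** (1993), 1123–1134.

[2] E. N. Barron and R. Jensen, Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations* **15** (1990), 1713–1742.

[3] A. Bressan and F. Rampazzo, On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B* (7) **2** (1988), 641–656.

[4] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.* **344** (1994), 307–324.

[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, New York, 1998.

[6] A. F. Filippov, On certain questions in the theory of optimal control. *J. SIAM Control Ser. A* **1** (1962), 76–84.

[7] H. Frankowska, Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* **31** (1993), 257–272.

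[8] H. Frankowska and S. Plaskacz, Semicontinuous solutions of Hamilton–Jacobi–Bellman equations with degenerate state constraints. *J. Math. Anal. Appl.* **251** (2000), 818–838.

[9] C. Hermosilla, R. Vinter and H. Zidani, Hamilton–Jacobi–Bellman equations for optimal control processes with convex state constraints. *Systems Control Lett.* **109** (2017), 30–36.

[10] M. Motta, Minimum time problem with impulsive and ordinary controls. *Discrete Contin. Dyn. Syst.* **38** (2018), doi:10.3934/dcds.2018252.

[11] M. Motta and F. Rampazzo, Space-time trajectories of nonlinear systems driven by ordinary and impulsive controls. *Differential Integral Equations* **8** (1995), 269–288.

[12] M. Motta and C. Sartori, Semicontinuous viscosity solutions to mixed boundary value problems with degenerate convex Hamiltonians. *Nonlinear Anal.* **49** (2002), 905–927.

[13] F. Rampazzo and C. Sartori, The minimum time function with unbounded controls. *J. Math. Systems Estim. Control* **8** (1998), 1–34.

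[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, Princeton, 1970.

[15] P. Soravia, Optimality principles and representation formulas for viscosity solutions of Hamilton–Jacobi equations. II. Equations of control problems with state constraints. *Differential Integral Equations* **12** (1999), 275–293.

[16] A. I. Subbotin, *Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective*. Birkhäuser, Boston, 1995.

[17] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, New York, 1972.
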